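# The Price of Soft Boundaries in Universal Piecewise Regression Based on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression tree has hard region boundaries, context tree weighting competes efficiently with every pruning, and its squared error regret is proportional to the number $k$ of leaves of that pruning. We ask what remains of this guarantee when the boundaries are soft. We construct a deterministic polynomial time algorithm whose regret over $n$ samples is $O(k^{2/3}n^{1/3}\ln^{1/3}(2+n/k))$, simultaneously for all prunings and independently of the depth, size and softness of the tree. Under the standard noisy XOR assumption, we then prove that every polynomial time algorithm has regret $\Omega(k^{2/3}n^{1/3}/\ln^{2/3}(n/k))$ at each fixed integer ratio $n/k\ge4$. Hence the optimal exponent for efficient algorithms is $1/3$, although regret $O(k)$ remains attainable with unlimited computation.

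## I. Introduction

A regression tree represents many piecewise models, one for each of its prunings. Universal methods avoid choosing among them by averaging over all prunings. This idea originates in context tree weighting (CTW) [2], was brought to prediction by Helmbold and Schapire [3], and underlies later work on adaptive regression [4]–[6]. For the squared error, it gives regret $O(k)$ against every pruning with $k$ leaves. The full tree can therefore be as large as computation allows, since its unused parts cost nothing in regret.

The efficiency of these methods depends on hard boundaries. Each sample reaches one leaf of a pruning, so the loss is a sum over leaves and the exponential weights factorize. Vanli and Kozat [1] combine all prunings of a tree with *soft* separator functions, which, as in hierarchical mixtures of experts [7], allow the boundaries to be trained. All leaves of a pruning then contribute to each estimate, and the factorization is lost. This raises a question that, to our knowledge, has not been studied: *how well can an efficient algorithm compete with the best pruning of a soft tree?*

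Existing methods give two bounds. The mixtures in [1] are linear in the $N$ node estimates, so sequential ridge regression [8], [9] has regret $O(N\ln n)$. This bound charges for the whole tree. Alternatively, linearizing the loss as in [10] restores the factorization and gives regret $O(\sqrt{kn})$. General methods for high dimensional $\ell^1$ balls also have square root regret [11], while the sharper sparsity bounds of [12] have no known polynomial time implementation.

Known hardness results do not determine the answer. Those in [13] require a sparse output, and those in [14] restrict the features that the algorithm may observe. Without such restrictions, [15] and [16] obtain a $k$ versus $k^2$ sample gap for sparse regression from a conjecture on negatively spiked principal component analysis. These results do not identify the dependence of the regret on $n$.

In this paper, we show that *i)* regret of order $k^{2/3}n^{1/3}$, up to a logarithm of $n/k$, is efficiently attainable on every soft tree, even against convex mixtures of prunings; *ii)* this rate is unconditionally optimal for mixtures; and *iii)* under the noisy XOR assumption, it is optimal for efficient algorithms even against a single pruning, at every fixed ratio $n/k$. Soft boundaries thus make selecting one pruning as costly as mixing prunings.

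Our algorithm runs coin betting [19] on the innovations of a recursive least squares (RLS) filter. A related combination of ridge and sparse estimation appears in the batch "lava" estimator [20]. We remove the dependence on the depth with a sequential variant of the heavy path decomposition [21]. For the lower bounds, we follow the method of reducing random constraint satisfaction to learning [18]. The closest work is that of Daniely [17], who represents a parity by a low degree polynomial outside a rare event. A sharp regret exponent also requires the best tradeoff between the probability of that event and the size of the coefficients. We obtain it from the Hamming code and let the pruning pay for the exceptions.

Section II describes the problem. Section III constructs the algorithm, and Section IV proves the lower bounds. Section V compares the guarantees, and Section VI concludes.

## II. Problem Description

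Boldface letters denote column vectors and matrices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

### A. Prunings of a Soft Tree

We use the model of [1]. A binary tree has $N$ nodes, depth $d$ and root $\lambda$, and each inner node $p$ has children $p0$ and $p1$. At time $t=1,\dots,n$, the algorithm observes separator values $s_{t,p}\in[0,1]$ and node outputs $\hat d_{t,p}\in[-1,1]$. It produces $\hat d_t$, observes $d_t\in[-1,1]$, and incurs the loss $e_t^2$, where $e_t=d_t-\hat d_t$.

In [1], the separators are logistic functions of a regressor vector $\mathbf x_t$, and the node outputs are linear functions of it. Our upper bound allows arbitrary sequences in the stated ranges, so both may be trained by any rule.

Define the fraction of the sample that reaches each node by
$$
\alpha_{t,\lambda}=1,\qquad \alpha_{t,p0}=s_{t,p}\alpha_{t,p},\qquad \alpha_{t,p1}=(1-s_{t,p})\alpha_{t,p}.
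$$
A *pruning* is obtained from the root by repeatedly splitting a leaf into its two children. We identify it with its set $\mathcal M$ of leaves. Its estimate is
$$
\hat d_t^{\mathcal M}=\sum_{p\in\mathcal M}\alpha_{t,p}\hat d_{t,p}\in[-1,1].
$$
A *mixture* is a probability vector $\mathbf w$ over prunings. Its estimate is $\hat d_t^{\mathbf w}=\sum_{\mathcal M}w_{\mathcal M}\hat d_t^{\mathcal M}$, and its *size* is $\sum_{\mathcal M}w_{\mathcal M}|\mathcal M|$. A pruning with $k$ leaves is thus a mixture of size $k$. The *regret* against $\mathbf w$ is
$$
\sum_{t=1}^n e_t^2-\sum_{t=1}^n\big(d_t-\hat d_t^{\mathbf w}\big)^2,
$$
in expectation if the algorithm is randomized.

We use one standard fact [22, Ch. 3]. For outcomes and predictions in $[-1,1]$, the exponentially weighted average with learning rate $1/8$ has regret at most $8\ln(1/\omega)$ against an expert of prior weight $\omega$. The weights $2^{-(2|\mathcal M|-1)}$ sum to at most one. Hence regret $O(k)$ against every $k$-leaf pruning is attainable on soft trees by enumerating all prunings.

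### B. Computational Assumptions

An algorithm is *efficient* if its running time is polynomial in $N$, $n$ and the length of its input.

The *noisy XOR problem* has $\ell$ variables, arity $K$ and $R$ equations. Each equation is an independent, uniformly random ordered $K$-tuple of distinct indices, together with a label $b_i\in\{\pm1\}$.

- In the *planted* case, a secret $\boldsymbol\xi\in\{\pm1\}^\ell$ is drawn uniformly. The label is the product $y_i$ of the $K$ selected entries, flipped independently with probability $1/10$.
- In the *null* case, the labels are independent and uniform.

The problem is *hard* if no randomized algorithm with running time polynomial in $\ell$ and $R$ distinguishes the two cases with advantage at least $1/2$ for all large $\ell$.

**Assumption 1:** *For every fixed odd $K\ge3$, the problem with $\lfloor\ell^{K/2-1/4}\rfloor$ equations is hard.*

This is a case of the standard conjecture that efficient detection needs about $\ell^{K/2}$ equations [23], [24]. It is supported by statistical query [24] and sum-of-squares [25] lower bounds. The next assumption, a planted counterpart of [17, Assumption 1.2], is used only in Theorem 4.

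**Assumption 2:** *For $K=\lceil\log_2\ell\rceil$, the problem with $\lfloor\ell^{K/4}\rfloor$ equations is hard.*

## III. Depth Independent Regret with Soft Separator Functions

**Theorem 1:** *There is a deterministic algorithm, using $O(N^2\log^3(2n))$ arithmetic operations and elementary function evaluations per sample, such that for every tree, every data sequence and every mixture $\mathbf w$ of size $k$,*
$$
\sum_{t=1}^n e_t^2-\sum_{t=1}^n\big(d_t-\hat d_t^{\mathbf w}\big)^2\le O\!\left(k^{2/3}n^{1/3}\ln^{1/3}(2+n/k)\right). \tag{1}
$$
*The algorithm needs neither $k$ nor $n$ in advance.*

As with hard boundaries, enlarging the tree does not weaken this guarantee. Up to the logarithmic factor, (1) improves on $\sqrt{kn}$ by a factor of $(n/k)^{1/6}$. The cost is quadratic in the number of nodes, as is that of the soft tree algorithm in [1].

### A. Proof of Theorem 1 and Construction of Algorithm 1

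We first construct a regressor for general features. We then derive suitable features from the tree and select the parameters.

*1) Betting on innovations.* Let $\boldsymbol\psi_t\in\mathbb R^J$ be feature vectors. Each feature $f$ has parameters $\sigma_f\ge0$ and $B_f,\pi_f>0$ satisfying
$$
B_f^2\ge\min\Big\{\sum_{t=1}^n\psi_{t,f}^2,\ \sigma_f^{-2}\Big\}. \tag{2}
$$
Set $L_f=\ln(e+4B_f/\pi_f)$ and $\eta_f=\sqrt{2L_f}/B_f$. Define
$$
h_{t,f}=\sigma_f\psi_{t,f},\qquad \mathbf A_t=\mathbf I+\sum_{i\le t}\mathbf h_i\mathbf h_i^T,\qquad \chi_t=1+\mathbf h_t^T\mathbf A_{t-1}^{-1}\mathbf h_t .
$$
For a real sequence $\mathbf z$, its RLS prediction is $\mathcal P_t(\mathbf z)=\mathbf h_t^T\mathbf A_{t-1}^{-1}\sum_{i<t}z_i\mathbf h_i$. This is linear in $\mathbf z$.

> **Algorithm 1: Innovation Betting Regressor**
>
> Initialize $W_{1,f}=\pi_f$. For $t=1,\dots,n$:
>
> 1. Compute $\tilde\psi_{t,f}=\big(\psi_{t,f}-\mathcal P_t(\psi_{\cdot,f})\big)/\chi_t$ for every $f$.
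> 2. Compute $\bar d_t=\mathcal P_t(\mathbf d)/\chi_t+\frac14\sum_fW_{t,f}\tanh(\eta_f\tilde\psi_{t,f})$.
> 3. Output $\hat d_t$, the point of $[-1,1]$ nearest to $\bar d_t$.
> 4. Observe $d_t$ and set $W_{t+1,f}=W_{t,f}\big(1+\frac{e_t}{2}\tanh(\eta_f\tilde\psi_{t,f})\big)$.

Maintaining $\mathbf A_t^{-1}$, $\sum_i\mathbf h_i\boldsymbol\psi_i^T$ and $\sum_id_i\mathbf h_i$ by rank one updates, each step costs $O(J^2)$.

**Lemma 1:** *For every $\boldsymbol\theta\in[0,1]^J$, Algorithm 1 satisfies*
$$
\sum_te_t^2-\sum_t(d_t-\boldsymbol\theta^T\boldsymbol\psi_t)^2\le\sum_f\Big[\ln\Big(1+\sigma_f^2\sum_t\psi_{t,f}^2\Big)+\pi_f+6\theta_fB_f\sqrt{L_f}\Big]. \tag{3}
$$

*Proof.* We use the classical RLS identity
$$
\sum_t\frac{(z_t-\mathcal P_t(\mathbf z))^2}{\chi_t}=\min_{\mathbf v}\Big\{\|\mathbf v\|^2+\sum_t(z_t-\mathbf v^T\mathbf h_t)^2\Big\}. \tag{4}
$$
Indeed, after $t-1$ samples the objective equals its minimum plus $(\mathbf v-\mathbf v_{t-1})^T\mathbf A_{t-1}(\mathbf v-\mathbf v_{t-1})$, where $\mathbf v_{t-1}$ is the minimizer. Adding the next square raises the minimum by the $t$th term on the left.

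Apply (4) to $z_t=\psi_{t,f}$. Take $\mathbf v=\mathbf 0$ or, if $\sigma_f>0$, the $f$th unit vector divided by $\sigma_f$. Since $\chi_t\ge1$, condition (2) gives
$$
\sum_t\tilde\psi_{t,f}^2\le B_f^2. \tag{5}
$$

Now let $z_t=d_t-\boldsymbol\theta^T\boldsymbol\psi_t$ and $\nu_t=\mathcal P_t(\mathbf d)/\chi_t+\boldsymbol\theta^T\tilde{\boldsymbol\psi}_t$. Then
$$
d_t-\nu_t=\frac{z_t-\mathcal P_t(\mathbf z)}{\chi_t}+\Big(1-\frac1{\chi_t}\Big)d_t .
$$
Convexity of the square, the bound $1-1/\chi_t\le\ln\chi_t$, and (4) with $\mathbf v=\mathbf 0$ yield
$$
\sum_t(d_t-\nu_t)^2\le\sum_tz_t^2+\sum_t\ln\chi_t=\sum_tz_t^2+\ln\det\mathbf A_n. \tag{6}
$$
By Hadamard's inequality, $\ln\det\mathbf A_n$ is at most the sum of the logarithms in (3).

It remains to compare $\hat d_t$ with $\nu_t$. Clipping ensures $e_t(\bar d_t-\hat d_t)\le0$, so
$$
e_t^2-(d_t-\nu_t)^2\le2e_t(\nu_t-\hat d_t)\le2e_t(\nu_t-\bar d_t).
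$$
Put $S_f=\frac12\sum_te_t\tilde\psi_{t,f}$. Summing over $t$ and using Step 4 gives
$$
\sum_te_t^2-\sum_t(d_t-\nu_t)^2\le\sum_f\big(4\theta_fS_f-W_{n+1,f}+\pi_f\big). \tag{7}
$$
For $|\epsilon|\le1$, we have $e^{\epsilon x}\le\cosh x+\epsilon\sinh x\le e^{x^2/2}(1+\epsilon\tanh x)$. Together with (5), this shows that $W=W_{n+1,f}$ is at least $\pi_f\exp(\eta_fS_f-\eta_f^2B_f^2/2)$. Therefore
$$
4S_f-W\le\frac4{\eta_f}\ln\frac W{\pi_f}-W+2\eta_fB_f^2\le\frac4{\eta_f}\ln\frac4{\eta_f\pi_f}+2\eta_fB_f^2\le4B_f\sqrt{2L_f}.
$$
The second step maximizes over $W>0$, and the third uses $\eta_f\ge1/B_f$. Since $4\theta_fS_f-W\le\theta_f(4S_f-W)$, adding (6) and (7) proves (3). $\square$

*2) Features from the tree.* A long path of nodes may all receive the same samples. To avoid paying for each of them, we regularize a node according to its position on such a path.

Let $m_{t,p}=\sum_{i\le t}\alpha_{i,p}$ be the *mass* of node $p$, which is known before $d_t$ is revealed. For each integer $j\ge0$, node $p$ *joins level $j$* when its mass first reaches $2^j$. Nodes that join simultaneously are processed one at a time, parents first. On joining, $p$ receives a *rank*
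$$
r_{(p,j)}=\begin{cases}1,&\text{if }p=\lambda\text{ or the sibling of }p\text{ has already joined level }j,\\ 1+r_{(\mathrm{parent}(p),j)},&\text{otherwise.}\end{cases}
$$
At that time we create the feature $f=(p,j)$ with
$$
\psi_{t,f}=\alpha_{t,p}\hat d_{t,p}\,\mathbf 1\{2^j\le m_{t,p}<2^{j+1}\}.
$$
There are at most $N(1+\log_2n)$ features. Since $\psi_{t,f}^2\le\alpha_{t,p}$, each satisfies
$$
\sum_t\psi_{t,f}^2\le2^{j+1}. \tag{8}
$$
Before a feature is created, it and its innovation are zero, and its parameters have no effect on Algorithm 1. They may therefore depend on its rank.

**Lemma 2:** *For every level $j$:*

*i) at most $n2^{-j}$ features of that level have any given rank;*

*ii) for every pruning $\mathcal M$, the ranks of its leaves that have joined level $j$ sum to at most $2|\mathcal M|-1$.*

*Proof.* The nodes that have joined level $j$ by time $n$ form a rooted subtree. Link each of them to its first child to join, if there is one. These links partition the subtree into downward paths, along which the ranks are $1,2,\dots$. Each path ends at a leaf of the subtree. These leaves are pairwise incomparable, so their masses sum to at most $n$. Each has mass at least $2^j$, which proves *i)*.

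Distinct leaves of $\mathcal M$ lie on distinct paths. The rank of such a leaf counts the nodes from the top of its path down to it. These segments are disjoint and lie in the pruned tree, which has $2|\mathcal M|-1$ nodes. This proves *ii)*. $\square$

*3) Selection of the parameters.* Fix an integer $a\ge0$ and let $\tau=2^a$. For $f=(p,j)$ of rank $r$, take
$$
B_f^2=2\tau\,r^{3/2}\,2^{-|j-a|/4},\qquad \pi_f=\frac1{\tau r^2},\qquad \sigma_f=\begin{cases}0,&j\le a,\\ 1/B_f,&j>a.\end{cases}
$$
Condition (2) follows from (8) when $j\le a$, and from the choice of $\sigma_f$ otherwise.

Given a mixture of size $k$, let $\kappa_p=\sum_{\mathcal M\ni p}w_{\mathcal M}$ and $\theta_{(p,j)}=\kappa_p$. Then $\boldsymbol\theta^T\boldsymbol\psi_t$ lies in $[-1,1]$ and differs from $\hat d_t^{\mathbf w}$ only by omitting nodes of mass less than one. Hence
$$
\sum_t|\hat d_t^{\mathbf w}-\boldsymbol\theta^T\boldsymbol\psi_t|\le\sum_p\kappa_p=k,
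$$
and their cumulative losses differ by at most $4k$.

We now bound the three sums in (3). For $x>0$,
$$
\sum_{r\ge1}\ln(1+xr^{-3/2})\le x^{2/3}\int_0^\infty\ln(1+v^{-3/2})\,dv=O(x^{2/3}).
$$
By (8) and Lemma 2 *i)*, the first sum is therefore at most
$$
\sum_{j>a}\frac n{2^j}\sum_{r\ge1}\ln\big(1+2^{5(j-a)/4}r^{-3/2}\big)=O\Big(\frac n\tau\sum_{i\ge1}2^{-i/6}\Big)=O(n/\tau).
$$
The second sum is at most $\sum_{j\ge0}n2^{-j}\sum_{r\ge1}(\tau r^2)^{-1}\le4n/\tau$. For the third, $L_f=O((a+1)(1+\ln r))$, so
$$
B_f\sqrt{L_f}=O\big(\sqrt{\tau(a+1)}\;r\,2^{-|j-a|/8}\big).
$$
Averaging Lemma 2 *ii)* over $\mathbf w$ gives $\sum_p\kappa_pr_{(p,j)}\le2k$ at each level. Summing over levels, the regret against $\mathbf w$ is
$$
O\big(n/\tau+k\sqrt{\tau(a+1)}\big). \tag{9}
$$

Run one copy for each $a=0,\dots,\lfloor\log_2n\rfloor$, and combine the copies by exponential weighting with prior $2^{-a-1}$. This adds $O(a+1)$, which (9) absorbs, and gives the stated complexity. If $k\le n$, choose the largest $a$ with
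$$
2^a\le(n/k)^{2/3}\ln^{-1/3}(en/k).
$$
The right side lies in $[1,n]$, and (9) becomes (1). If $k>n$, the trivial bound $4n$ suffices. Finally, restarting with doubled horizons removes the need to know $n$ at the cost of a constant factor. $\square$

## IV. Lower Bounds on the Regret

The bounds in this section hold even if the algorithm knows $k$, $n$, and all separator values and node outputs in advance. We begin with mixtures.

**Theorem 2:** *For all $4\le k\le n$, there is a tree with hard separators on which every algorithm, for some data sequence, has regret $\Omega(k^{2/3}n^{1/3})$ against some mixture of size at most $k$.*

No unconditional bound of this kind holds for single prunings, since regret $O(k)$ is attainable. Our main lower bound shows that efficient algorithms nevertheless face essentially the same rate.

**Theorem 3:** *Under Assumption 1, there is an absolute constant $c>0$ with the following property. For every efficient algorithm and every integer $\varrho\ge4$, there are infinitely many $k$ such that, on some soft tree with $O_\varrho(k)$ nodes and some sequence of length $n=\varrho k$, the regret against a pruning with at most $k$ leaves is at least*
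$$
c\,\frac{k^{2/3}n^{1/3}}{\ln^{2/3}(n/k)}. \tag{10}
$$

Thus, for $n\ge k$, an efficient guarantee $O(k^{1-\gamma}n^\gamma)$ exists for every $\gamma>1/3$ and for no $\gamma<1/3$. Because Theorem 3 keeps $n/k$ fixed, it does not exclude a bound such as $k\ln(Nn)$. The next theorem does.

**Theorem 4:** *Under Assumption 2, there is an absolute constant $c>0$ such that every efficient algorithm has regret at least $k(n/k)^c$ against a pruning with at most $k$ leaves, on arbitrarily large instances with $n/k\ge\exp\big(c\sqrt{\ln(Nn)}\big)$. In particular, no efficient algorithm has regret $k\cdot\mathrm{polylog}(Nn)$.*

### A. Construction of the Data Sequences and Trees

Let $1/\mu\ge4$ be a power of two, and put $T=1/(16\mu^2)$. Our sequences have $R$ blocks of $T$ samples, and the separator values and node outputs are constant within each block. Given $\mathbf b\in\{\pm1\}^R$, we draw the $d_t\in\{\pm1\}$ independently, with mean $\mu b_i$ in block $i$. To reach a larger horizon, we append samples whose node outputs and desired values are zero. This cannot reduce the regret.

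The *gain* of a predictor over the $R$ blocks is
$$
G=\sum_t\big(d_t^2-(d_t-\hat d_t)^2\big)=\sum_t\big(2d_t\hat d_t-\hat d_t^{\,2}\big)\le RT .
$$
The regret on these blocks is the gain of the competitor minus that of the algorithm.

**Lemma 3:** *i) If a competitor outputs $\mu y_i$ in block $i$, where $\mathbf y\in\{\pm1\}^R$ differs from $\mathbf b$ in at most $R/8$ entries, its expected gain is at least $R/32$.*

*ii) If $\mathbf b$ is uniform and independent of the separator values and node outputs, every sequential algorithm satisfies $E[G]\le R/256$ and $\Pr(G\ge R/64)\le e^{-3R/1024}$.*

*Proof.* In *i)*, the expected gain is $T\mu^2\sum_i(2b_iy_i-1)\ge\frac1{16}\cdot\frac R2$.

For *ii)*, fix the random choices of the algorithm. Let $U$ be the uniform law on $\{\pm1\}^{RT}$, and let $\Lambda$ be the density of the actual law of $\mathbf d$ with respect to $U$. Then
$$
E_U[\Lambda^2]=\Big(\frac{(1+\mu^2)^T+(1-\mu^2)^T}2\Big)^R\le\cosh(1/16)^R\le e^{R/512}.
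$$
Since $\cosh(x)e^{-x^2/2}\le1$, successive conditioning gives $E_U[e^{G/2}]\le1$. By the Cauchy–Schwarz inequality, $E[e^{G/4}]=E_U[\Lambda e^{G/4}]\le e^{R/1024}$. Jensen's and Markov's inequalities give the two claims. $\square$

We build trees from the following component. Let $H$ be a power of two and let $|\omega|\le1$. A *lookup* with $H$ cells and amplitude $\omega$ is a complete tree of depth $\log_2H+2$ with hard separators. Its first $\log_2H$ levels read the bits of an address and route the sample to one of $H$ nodes, called cells. The cells and their ancestors output $0$. The children of a cell output $\omega$, and its grandchildren output $-\omega$.

Let $\Theta\in\{0,\pm1\}^H$ be a table with $Z$ nonzero entries. For every integer $0\le\beta\le\log_2H$, some pruning outputs $\omega\,\Theta(\text{address})$ and has at most
$$
2^{-\beta}H+(\beta+3)Z \tag{11}
$$
leaves. To see this, expand the lookup fully to depth $\log_2H-\beta$. Each nonzero entry then needs at most $\beta$ splits to reach its cell and at most three more to set its value. Each split adds one leaf. With $\beta=0$, any table needs at most $4H$ leaves.

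Now suppose we are given nonzero integers $a_1,\dots,a_Q$ with $C=\sum_g|a_g|\le1/\mu$, and an address $A_{i,g}$ for each block $i$ and each $g$. Place $Q$ lookups under $\lceil\log_2Q\rceil$ levels of constant soft separators, so that lookup $g$ receives the fraction $|a_g|/C$ of each sample. Give it amplitude $\mu C\,\mathrm{sgn}(a_g)$. For any tables $\Theta_g$, some pruning then outputs $\mu y_i$ in block $i$, where
$$
y_i=\sum_{g=1}^Qa_g\Theta_g(A_{i,g}). \tag{12}
$$
Its number of leaves is at most the sum of the bounds (11). The tree and its inputs do not depend on the tables. After completion to uniform depth, the tree has at most $16QH_{\max}$ nodes, where $H_{\max}$ is the largest number of cells.

Call $\mathbf b$ *$k$-explained* if some pruning with at most $k$ leaves satisfies the hypothesis of Lemma 3 *i)*.

**Lemma 4:** *Suppose that an algorithm has regret at most $R/128$ on this tree, for all desired sequences, against all prunings with at most $k$ leaves. Then $512T$ runs of it give a test that accepts every $k$-explained $\mathbf b$ with probability at least $0.98$, and accepts a uniform $\mathbf b$ with probability at most $512Te^{-3R/1024}$.*

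*Proof.* Generate an independent desired sequence from $\mathbf b$ for each run, and accept if some run has $G\ge R/64$. If $\mathbf b$ is $k$-explained, then
$$
\frac{3R}{128}\le E[G]\le\frac R{64}+RT\Pr(G\ge R/64).
$$
Each run thus succeeds with probability at least $1/(128T)$, and the test accepts with probability at least $1-e^{-4}>0.98$. For uniform $\mathbf b$, apply Lemma 3 *ii)* and a union bound. $\square$

*Remark:* These trees fit the parametric model of [1]. Let $\mathbf x_t$ contain the address bits as $\pm1$ entries, and a flag equal to one in the blocks and zero in the appended samples. Every node output is a fixed multiple of the flag. Every separator is within $1/(8nd)$ of a fixed logistic function of at most one coordinate. This replacement changes the estimate of any pruning by at most $1/(4n)$, and its cumulative loss by at most one. Theorems 3 and 4 therefore also hold for fixed, known logistic separators and linear node regressors.

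### B. Proof of Theorem 2

Let $1/\mu$ be the power of two in $[4(n/k)^{1/3},8(n/k)^{1/3})$. Let $R$ be the largest power of two not exceeding $k^{2/3}n^{1/3}/4$. Then $RT\le n$. Use a single lookup with $R$ cells and amplitude one, with address $i$ in block $i$.

For every $\mathbf b$, some pruning with at most $4R$ leaves outputs $b_i$ in block $i$. Give it weight $\mu$, and give weight $1-\mu$ to the root, which outputs zero. This mixture outputs $\mu b_i$ and has size at most $1+4\mu R\le1+k/4\le k$. For uniform $\mathbf b$, Lemma 3 shows that the expected regret is at least $R/32-R/256=\Omega(k^{2/3}n^{1/3})$. $\square$

### C. Proof of Theorem 3

*1) An identity for parity.* Let $q=2^u$ and $K=q-1$. Index the $K$ positions of an equation by the nonzero vectors $z\in\mathbb F_2^u$. Let $\xi_{i,z}$ be the entry of the secret at position $z$ of equation $i$. For $v\in\mathbb F_2^u$, define
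$$
\phi_{i,v}=\prod_{z\ne0:\ \langle v,z\rangle=0}\xi_{i,z},\qquad \zeta_i=\sum_{z:\ \xi_{i,z}=-1}z\ \in\mathbb F_2^u .
$$
Here $\phi_{i,0}=y_i$ is the noiseless label, and $\zeta_i$ is the syndrome with respect to the Hamming code. We have
$$
y_i\phi_{i,v}=\prod_{z:\ \langle v,z\rangle=1}\xi_{i,z}=(-1)^{\langle v,\zeta_i\rangle}.
$$
Summing over $v$ gives $q\,\mathbf 1\{\zeta_i=0\}$. Therefore
$$
y_i=-\sum_{v\ne0}\phi_{i,v}+q\,y_i\mathbf 1\{\zeta_i=0\}. \tag{13}
$$

We use three properties of (13):

- Each $\phi_{i,v}$ with $v\ne0$ involves only $(K-1)/2$ variables.
- The absolute values of the coefficients sum to $2q-1$.
- The last term is nonzero with probability exactly $1/q$. Indeed, the $K$ selected entries are independent and uniform, so $\zeta_i$ is uniform.

*2) The tree.* Given $\varrho$, let $u\ge3$ be the largest integer with $q^3/(20(u+4))\le\varrho$. Let $D$ be the least power of two that is at least $\ell^{(K-1)/2}$, and set
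$$
R=q^2D,\qquad \mu=\frac1{2q},\qquad k=\frac{5(u+4)R}q .
$$
Then $RT=Rq^2/4\le\varrho k=n$. Since $q$ is fixed, $R\le\ell^{K/2-1/4}$ for large $\ell$. We may thus take $R$ equations from the problem in Assumption 1.

Identity (13) has the form (12) with $Q=q$. For each $v\ne0$, use a lookup with $D$ cells and coefficient $-1$. Its address encodes the indices that occur in $\phi_{i,v}$, and its table stores the corresponding products of secret entries. For the last term, use a lookup with $R$ cells, coefficient $q$, address $i$, and table entries $y_i\mathbf 1\{\zeta_i=0\}$. All addresses are computable without the secret or the labels. The tree has at most $16qR=O_\varrho(k)$ nodes.

*3) The distinguisher.* In the planted case, Markov's inequality shows that the last table has at most $5R/q$ nonzero entries with probability at least $0.8$. Apply (11) with $\beta=u$ to this table and with $\beta=0$ to the others. The resulting pruning has at most
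$$
4(q-1)D+\frac Rq+\frac{5(u+3)R}q\le k
$$
leaves. With probability $1-o(1)$, at most $R/8$ labels are flipped. Hence $\mathbf b$ is $k$-explained with probability at least $0.8-o(1)$. In the null case, $\mathbf b$ is uniform and independent of the addresses.

Suppose that an efficient algorithm had regret at most $R/128$ on all these instances for all large $\ell$. Lemma 4 would give a polynomial time test with advantage at least $0.98\cdot0.8-o(1)>1/2$, contradicting Assumption 1. Thus, for infinitely many $\ell$, the regret on some instance exceeds $R/128$.

Maximality of $u$ gives $8q^3>20(u+5)\varrho$, and so $q^3\ge(u+4)\varrho$. Consequently,
$$
R=\frac{kq}{5(u+4)}\ge\frac{k\varrho^{1/3}}{5(u+4)^{2/3}}.
$$
Since $u+4=O(\ln\varrho)$ and $k\varrho^{1/3}=k^{2/3}n^{1/3}$, this proves (10). $\square$

Only the top $u=O(\ln\varrho)$ levels of this tree are soft, and their separators are constant. The bound therefore also applies to jointly pruning a fixed weighted average of $q$ hard trees.

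### D. Proof of Theorem 4

We replace (13) by the interpolating polynomial used in [17]. Let $K=\lceil\log_2\ell\rceil$ be large. Let $X_i$ be the number of entries equal to $-1$ in equation $i$, so that $y_i=(-1)^{X_i}$. Write the integers within $K/10$ of $K/2$ as $\mathcal W=\{x_0,\dots,x_0+h\}$, where $h\le K/5$. The polynomial
$$
P(x)=(-1)^{x_0}\sum_{j=0}^h(-2)^j\binom{x-x_0}j
$$
equals $(-1)^x$ on $\mathcal W$, by the binomial theorem. On $\{0,\dots,K\}$ each binomial coefficient above has magnitude at most $2^K$, so $P$ takes integer values of magnitude at most $4^K$. Taking finite differences at zero gives $P(x)=\sum_{j\le h}c_j\binom xj$ with integers $|c_j|\le8^K$. Hence
$$
y_i=\sum_{|I|\le h}c_{|I|}\,\mathbf 1\{\xi_{i,z}=-1\text{ for all }z\in I\}+\sum_{x\in\{0,\dots,K\}\setminus\mathcal W}\big((-1)^x-P(x)\big)\mathbf 1\{X_i=x\}, \tag{14}
$$
where $I$ ranges over sets of positions.

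Let $D$ be the least power of two that is at least $\ell^{K/5}$, and let $R=4^KD$. Then $R\le\ell^{K/4}$ for large $\ell$. After dropping zero coefficients, (14) has the form (12), and we can take $1/\mu=2^{O(K)}$. The first sum uses at most $2^K$ lookups with $D$ cells, addressed by the indices at the positions $I$. The second uses at most $K+1$ lookups with $R$ cells, addressed by $i$.

By Hoeffding's inequality, $\Pr(X_i\notin\mathcal W)\le2e^{-K/50}$. With probability at least $0.8$, the tables of the second sum therefore have at most $10Re^{-K/50}$ nonzero entries in total. Using $\beta=K$ for these tables and $\beta=0$ for the others, the number of leaves is at most
$$
4\cdot2^KD+(K+1)2^{-K}R+10(K+3)Re^{-K/50}\le k:=\lfloor Re^{-K/60}\rfloor
$$
for large $\ell$.

Both $N$ and $n=RT$ are at most $2^{O(K)}R$, which is polynomial in $R$, and $Te^{-3R/1024}\to0$. As in the proof of Theorem 3, Lemma 4 and Assumption 2 force regret greater than $R/128\ge ke^{K/60}/128$ for infinitely many $\ell$. Finally, $e^{K/60}\le n/k\le2^{O(K)}$ and $\ln(Nn)=O(K^2)$, which gives the theorem. $\square$

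## V. Comparison of Regrets and Computational Complexities

Table I lists the guarantees against a pruning with $k$ leaves. The first four rows are the earlier methods discussed in Sections I and II.

| Method | Separators | Regret | Operations per sample |
|---|---|---|---|
| Tree weighting [2], [3] | hard | $O(k)$ | $O(d)$ |
| Weighting all prunings | soft | $O(k)$ | $2^{O(N)}$ |
| Ridge regression [8], [9] | soft | $O(N\ln n)$ | $O(N^2)$ |
| Linearized weighting [10], $k$ known | soft | $O(\sqrt{kn})$ | $O(N)$ |
| Theorem 1 | soft | $O(k^{2/3}n^{1/3}\ln^{1/3}(2+n/k))$ | $O(N^2\log^3(2n))$ |
| Theorem 3 (Assumption 1, fixed $n/k$) | soft | $\Omega(k^{2/3}n^{1/3}/\ln^{2/3}(n/k))$ | any polynomial |

**Table I.** Regret and complexity for a tree with $N$ nodes and depth $d$.

## VI. Concluding Remarks

With hard boundaries, or with unlimited computation, the regret per leaf of the best pruning is bounded. With soft boundaries and polynomial time, and under the noisy XOR assumption, it grows as the cube root of the number of samples per leaf, up to a logarithm of that number. The independence of the regret from the size of the full tree survives, but the fast rate of context tree weighting does not.

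Two gaps remain. Theorems 1 and 3 differ by a factor of $\ln(n/k)$. In addition, the sharp lower bound is proved for arbitrarily large but fixed ratios $n/k$, and Theorem 4 reaches growing ratios only with a smaller exponent. We do not determine the best efficient regret against single prunings when $n/k$ grows polynomially with $k$.
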